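\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Nv}{\mathbf{N}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\half}{\tfrac12}
\newcommand{\head}[1]{\smallskip\noindent{\bfseries\slshape #1:}}

\begin{document}

\title{Exact Capacity Results for the Multi-Antenna Gaussian Broadcast Channel with Feedback}
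\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gaussian broadcast channel with a multi-antenna transmitter, single-antenna receivers, independent unit-variance noises, total power $P$, and noiseless feedback. For two users with private messages and non-orthogonal channels, we prove that linear-feedback schemes achieve the capacity region if and only if $P\ge(1/\sigma_1+1/\sigma_2)^2$, where $\sigma_1,\sigma_2$ are the singular values of the channel matrix. This determines the capacity region at and above the threshold. Below it, the linear schemes are outperformed by a new scheme which turns the correlation between successive channel outputs into rate. The new scheme also yields the two-user capacity region with degraded message sets, for every channel matrix and every power. Finally, for any number of users with linearly independent channels, we show that above a finite power the sum capacity is exactly that of fully cooperating receivers.
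\end{abstract}

\section{Introduction}

This paper concerns the Gaussian broadcast channel with noiseless causal feedback (GBCF), and asks when linear-feedback schemes are optimal for it. Ozarow and Leung (OL) \cite{OL} adapted the Schalkwijk--Kailath (SK) scheme \cite{SK} to two receivers and found that feedback can enlarge the capacity region. They also obtained an outer bound by giving one receiver the outputs of the other. For the two-user multiple-access channel (MAC), the analogous schemes are optimal \cite{Oz,JG}. For the GBCF, a gap remained between the bounds.

Better linear-feedback schemes, and schemes for more users, were derived in \cite{Kramer,Elia,AMM}. Belhadj Amor, Steinberg and Wigger \cite{ASW} then used MAC duality to find all rates achievable by such schemes with two single-antenna receivers and independent noises. Their result does not say whether nonlinear schemes can do better. For a common message, linear schemes with a message point are known to be suboptimal \cite{WMW}. Learned nonlinear codes have been studied at short blocklengths \cite{Deep}.

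The known capacity results are of two kinds. Some show that feedback is useless, as for physically degraded channels \cite{ElGamal,RP} or for certain noisy feedback links \cite{Ravi}. Others are asymptotic. As the power grows, the sum capacity approaches the full-cooperation bound for the scalar two-user GBCF with noises that are not fully correlated \cite{GLSW}. With linearly independent channels and independent noises, this happens even without feedback \cite{CS}. We are not aware of a published exact capacity region for a Gaussian broadcast channel on which feedback helps.

Our starting point is the work of Murin, Kaspi and Dabora \cite{MKD}. They noted that successive outputs of the OL scheme are correlated, and exploited this through estimators with memory. The resulting scheme is still linear, so it cannot leave the region of \cite{ASW}. We use the same correlation differently. A correlated output has less entropy than its power permits, and we show that the missing entropy can carry another message.

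\head{Main Contributions}
We assume single-antenna receivers, independent noises, and a total power constraint. The number of transmit antennas is arbitrary.
\begin{enumerate}
\item For two private messages and non-orthogonal channels, we find the exact power $P_0$ from which linear-feedback schemes are optimal (Theorem~\ref{thm:private}). For $P\ge P_0$ they achieve the whole capacity region, and the sum capacity equals the full-cooperation bound. For $P<P_0$ both statements fail.
\item For two users with degraded message sets, we determine the capacity region for all channels and all powers (Theorem~\ref{thm:dms}).
\item For any number of users with linearly independent channels, we show that feedback attains the full-cooperation bound exactly at every sufficiently large power (Theorem~\ref{thm:K}).
\end{enumerate}
We do not determine the private-message capacity region for $P<P_0$.

Section~\ref{sec:model} gives the model and the known bounds, and Section~\ref{sec:rot} presents the new scheme. The three theorems are proved in Sections~\ref{sec:private}--\ref{sec:K}. Section~\ref{sec:ex} contains examples and a discussion.

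\head{Notations}
Boldface letters are column vectors, and $\Yv^k=(\Yv_1,\dots,\Yv_k)$. We write $\preceq$ for the positive semidefinite order and $H^+$ for the pseudoinverse, and we set $E_1=\diag(1,0)$, $E_2=\diag(0,1)$. Logarithms are natural.

\section{Problem Definition and Previous Results}\label{sec:model}

\subsection{Problem Definition}

The transmitter has $n_t$ antennas and there are $K$ receivers. At time $k$, receiver Rx$_i$ observes the $i$th entry $Y_{i,k}$ of
\begin{equation}
\Yv_k=H\Xv_k+\Zv_k .
\end{equation}
Here $H$ is a known real $K\times n_t$ matrix with rows $\hv_i^T$. The noises $\Zv_k\sim\mN(0,I)$ are i.i.d.\ and independent of the messages; unequal noise variances can be absorbed in $H$. We put $G=HH^T$. The input $\Xv_k$ is a function of the messages and of $\Yv^{k-1}$, and satisfies $\sum_{k=1}^n\E\|\Xv_k\|^2\le nP$, where $P>0$.

The messages are independent and uniform. The private message $M_i$, of rate $R_i$, is decoded by Rx$_i$. A common message $M_0$, of rate $R_0$, is decoded by all receivers. A capacity region is the closure of the set of rates attainable with vanishing probability of error. Rates attainable with power $P+\delta$ for every $\delta>0$ belong to the region for power $P$, since one can append silent channel uses.

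Except in Section~\ref{sec:K} we take $K=2$. The capacity region for $(M_1,M_2)$ is denoted by $\mC$. The setting with only $(M_0,M_1)$ is called \emph{degraded message sets}.

\subsection{A Short Review of the Linear-Feedback Region}

Following \cite{ASW}, a scheme is a \emph{linear-feedback scheme} if $\Xv_k$ is an arbitrary function of the messages plus a linear function of $\Yv^{k-1}$. The decoders are arbitrary. This class includes the two-user schemes of \cite{OL,Elia,AMM,MKD}.

For a $2\times2$ matrix $\Pi\succeq0$, define the conditional variances $\Pi_{1|2}=\inf_x\,(1,x)\Pi(1,x)^T$ and $\Pi_{2|1}=\inf_x\,(x,1)\Pi(x,1)^T$, and let
\[
r_1(\Pi)=\half\log(1+G_{11}\Pi_{1|2}),\quad
r_2(\Pi)=\half\log(1+G_{22}\Pi_{2|1}),\quad
c(\Pi)=\half\log\det(I+G\Pi).
\]
These functions are concave and upper semicontinuous. By \cite[Cor.~4 and (38)--(39)]{ASW}, which builds on \cite{JG}, the region achievable by linear-feedback schemes is the compact convex set
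\begin{equation}\label{eq:L}
\mL=\bigcup_{\Pi\succeq0,\ \tr\Pi\le P}
\big\{(R_1,R_2)\ge0:\ R_1\le r_1(\Pi),\ R_2\le r_2(\Pi),\ R_1+R_2\le c(\Pi)\big\}.
\end{equation}
The maximum of $c$ subject to $\tr\Pi\le P$ is denoted by $c^*$. It is the capacity when the receivers cooperate fully, and is attained by water-filling over the eigenvectors of $G$. For $G\ne0$ the maximizer $\Pi^*$ is unique.

\subsection{The OL Outer Bound}

Let $\mO_i$ be the compact convex set obtained from \eqref{eq:L} by keeping only the constraints $R_i\le r_i(\Pi)$ and $R_1+R_2\le c(\Pi)$. The next lemma is the vector form of the OL bound; cf.\ \cite{OL,RP}. We include a proof because Section~\ref{sec:dms} needs all its inequalities to hold for the same input covariance. The use of Fisher information is in the spirit of \cite{EU}.

\begin{lemma}\label{lem:outer}
If $(R_1,R_2)\in\mC$, there are matrices $0\preceq Q\preceq S$ with $\tr S\le P$ such that
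\begin{equation}\label{eq:outer}
R_2\le\half\log\frac{1+\hv_2^TS\hv_2}{1+\hv_2^TQ\hv_2},\qquad
R_1+R_2\le\half\log\frac{1+\hv_2^TS\hv_2}{1+\hv_2^TQ\hv_2}+\half\log\det(I+HQH^T).
\end{equation}
If Rx$_1$ must also decode $M_2$, then in addition $R_1+R_2\le\half\log(1+\hv_1^TS\hv_1)$. Moreover, $\mC\subseteq\mO_1\cap\mO_2$.
\end{lemma}

\begin{proof}
Fix a code and draw $k$ uniformly from $\{1,\dots,n\}$. Let $U=(k,M_2,\Yv^{k-1})$, omit the index $k$ from the signals, and put $S=\E\Xv\Xv^T$. The noise $\Zv$ is independent of $(U,\Xv)$. Apply Fano's inequality to $I(M_2;Y_2^n)$ and $I(M_1;\Yv^n|M_2)$. Up to vanishing terms, this gives $R_2\le h(Y_2)-h(Y_2|U)$ and $R_1\le h(\Yv|U)-h(\Zv)$, and hence
\[
R_1+R_2\le h(Y_2)+h(Y_1|Y_2,U)-h(\Zv).
\]
If Rx$_1$ decodes both messages, then also $R_1+R_2\le h(Y_1)-h(Z_1)$. We bound $h(Y_i)$ by $\half\log2\pi e(1+\hv_i^TS\hv_i)$.

Let $\hat\Xv=\E[\Xv|U,Y_2]$, $\Phi=\Cov(\Xv-\hat\Xv)$, and $\hat Z=\E[Z_2|U,Y_2]=Z_2+\hv_2^T(\Xv-\hat\Xv)$. Then
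\[
J\triangleq\E\hat Z^2=1-\hv_2^T\Phi\hv_2,\qquad \E[\hat\Xv\hat Z]=\E[\Xv\hat Z]=\Phi\hv_2 .
\]
The score of $Y_2$ given $U$ is $-\hat Z$, so $J$ is the average conditional Fisher information. Stam's inequality \cite{Stam} says that a real random variable with Fisher information $j$ has entropy at least $\half\log(2\pi e/j)$. With Jensen's inequality it gives $h(Y_2|U)\ge\half\log(2\pi e/J)$. Also, $h(Y_1|Y_2,U)\le\half\log2\pi e(1+\hv_1^T\Phi\hv_1)$.

Set $Q=\Phi+\Phi\hv_2\hv_2^T\Phi/J$. By the Cauchy--Schwarz inequality, $Q\preceq\Phi+\E\hat\Xv\hat\Xv^T=S$. Since $Q\hv_2=\Phi\hv_2/J$, we have
\[
1+\hv_2^TQ\hv_2=1/J,\qquad \det(I+HQH^T)=(1+\hv_1^T\Phi\hv_1)/J .
\]
The stated inequalities follow along a subsequence of codes for which $(S,Q)$ converges.

The two logarithmic terms in the sum bound of \eqref{eq:outer} form a dirty-paper rate pair for the broadcast channel with matrices $\hv_2^T$ and $H$. By \cite{VJG}, the dirty-paper region equals the capacity region of the transposed MAC under the same total power. Hence there are $q\ge0$ and $\Pi'\succeq0$, with $q+\tr\Pi'\le P$, such that $R_2\le\half\log(1+G_{22}q)$ and $R_1+R_2\le c(\Pi'+qE_2)$. As $(\Pi'+qE_2)_{2|1}\ge q$, we get $\mC\subseteq\mO_2$. By symmetry, $\mC\subseteq\mO_1$.
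\end{proof}

\section{A New Rotation Scheme}\label{sec:rot}

By an \emph{inner code} of length $m$ we mean a rule in which each $\Xv_k$, $k\le m$, is a linear function of $(\Theta_1,\Theta_2,\Zv^{k-1})$. Here $\Theta_1,\Theta_2$ are independent $\mN(0,1)$ variables. The transmitter can implement such a rule because feedback reveals the past noise. We run many copies of an inner code and let a common message choose rotations that mix them.

\begin{lemma}\label{lem:rot}
Fix an inner code, and matrices $S_k\succeq\Cov(\Xv_k)$ with $\sum_{k=1}^m\tr S_k\le mP$. Define
\[
\Delta_i=\sum_{k=1}^m\half\log2\pi e(1+\hv_i^TS_k\hv_i)-h(Y_i^m),\qquad i=1,2 .
\]
Then the rates $R_0=\frac1m\min(\Delta_1,\Delta_2)$ and $R_i=\frac1mI(\Theta_i;Y_i^m)$, $i=1,2$, are simultaneously achievable with power $P$.
\end{lemma}

\begin{proof}
Take $L$ independent copies of the inner code, and let $X_k$ be the $n_t\times L$ matrix of their $k$th inputs. Let $V_k$ have i.i.d.\ columns $\mN(0,S_k-\Cov(\Xv_k))$, and let $O_k$ be a Haar-distributed orthogonal $L\times L$ matrix, all drawn independently. Put $U=(V_k,O_k)_{k\le m}$.

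In stage $k$ the transmitter uses the channel $L$ times to send the columns of $(X_k+V_k)O_k$. The outputs form the matrix
\[
\tilde Y_k=H(X_k+V_k)O_k+\tilde Z_k .
\]
The transmitter then updates the copies using the columns of $\tilde Z_kO_k^T$ as their noises. Given $U$, these columns are i.i.d.\ $\mN(0,I)$.

Let $\tilde Y_{i,k}$ be the $i$th row of $\tilde Y_k$. Given $U$, the volume-preserving map $\tilde Y_{i,k}\mapsto\tilde Y_{i,k}O_k^T-\hv_i^TV_k$ returns the outputs of the $L$ copies at Rx$_i$. Therefore
\[
I(\Theta_i^L;\tilde Y_i^m|U)=L\,I(\Theta_i;Y_i^m),\qquad h(\tilde Y_i^m|U)=L\,h(Y_i^m).
\]

Next write $\tilde Y_{i,k}=\varrho\,\omega+\tilde Z_{i,k}$, where $\varrho=\|\hv_i^T(X_k+V_k)\|$. The direction $\omega$ is uniform on the unit sphere and independent of $(\varrho,\tilde Y_i^{k-1})$. With $p=\hv_i^TS_k\hv_i$, we have $\E\varrho^2=Lp$ and $\tilde Y_{i,k}\sim\mN(0,(1+p)I)$. Thus
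\[
h(\tilde Y_{i,k}|\tilde Y_i^{k-1})\ge h(\tilde Y_{i,k}|\varrho)
\ge h(\tilde Y_{i,k})-I(\varrho;\tilde Y_{i,k}|\omega)
\ge\tfrac L2\log2\pi e(1+p)-\half\log(1+Lp).
\]
Summing over $k$ gives $I(U;\tilde Y_i^m)\ge L\Delta_i-O(\log L)$, for fixed $m$.

Repeating this block of $mL$ channel uses creates a memoryless channel with independent inputs $U,\Theta_1^L,\Theta_2^L$ and mean energy at most $mLP$ per block. Encode $M_0,M_1,M_2$ into these inputs by independent random codebooks. Rx$_i$ decodes $M_0$ first and then $M_i$. By the usual random-coding argument, this succeeds at rates per block below $I(U;\tilde Y_i^m)$ and $I(\Theta_i^L;\tilde Y_i^m|U)$, respectively. Divide by $mL$ and let $L\to\infty$.
\end{proof}

\begin{remark}\label{rem:lambda}
If $S_k=\Cov(\Xv_k)$, then $\Delta_i\ge\sum_{k=2}^mI(Y_{i,k};Y_{i,k-1})$. Suppose that $\E Y_{i,k}^2\to\pi_i$ and $\E Y_{i,k}Y_{i,k-1}\to\lambda_i$. Letting $m\to\infty$, we obtain the common rate
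\begin{equation}\label{eq:free}
R_0=\min_{i=1,2}\ \half\log\frac{\pi_i^2}{\pi_i^2-\lambda_i^2}
\end{equation}
at no cost in power or in private rates. The $\lambda_i$ are the correlations on which the estimators of \cite{MKD} are based.
\end{remark}

\section{When Linear-Feedback Schemes Are Optimal}\label{sec:private}

Let $\sigma_1^2\ge\sigma_2^2$ be the eigenvalues of $G$, with $\sigma_i\ge0$, and define
\[
P_0=\Big(\frac1{\sigma_1}+\frac1{\sigma_2}\Big)^2,
\]
with $P_0=\infty$ if $\sigma_2=0$. If $\hv_1^T\hv_2=0$, the channel consists of two separate links and feedback is useless. We exclude this case.

\begin{theorem}\label{thm:private}
Let $K=2$ and $\hv_1^T\hv_2\ne0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $P\ge P_0$.
\item[(b)] The capacity region $\mC$ equals the linear-feedback region $\mL$ in \eqref{eq:L}.
\item[(c)] The sum capacity equals the full-cooperation capacity $c^*$.
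\end{enumerate}
\end{theorem}

\begin{proof}
Changing the sign of $Y_2$ if necessary, assume $G_{12}>0$. Then $G$ has distinct eigenvalues, its eigenvectors have no zero entries, and $\Pi^*_{12}\neq0$. In particular, $c^*>C_i\triangleq\half\log(1+G_{ii}P)$ for $i=1,2$.

\head{The threshold}
We first show that (a) is equivalent to
\begin{equation}\label{eq:balance}
r_1(\Pi^*)+r_2(\Pi^*)\ge c^* .
\end{equation}
If $\Pi^*$ is singular, then $r_1(\Pi^*)=r_2(\Pi^*)=0$. In this case $\sigma_2=0$ or $P\le\sigma_2^{-2}-\sigma_1^{-2}$, so both (a) and \eqref{eq:balance} fail.

Otherwise write $G^{-1}=\left(\begin{smallmatrix}\alpha&-\beta\\-\beta&\gamma\end{smallmatrix}\right)$, $\tau=\alpha+\gamma$ and $\delta=\alpha\gamma-\beta^2$. Then $\Pi^*=\nu I-G^{-1}$, where $\nu=(P+\tau)/2>\sigma_2^{-2}$, and
\[
e^{2c^*}=\frac{\nu^2}{\delta},\qquad
e^{2r_1(\Pi^*)}=\frac\nu\delta\Big(\gamma-\frac{\beta^2}{\nu-\gamma}\Big),\qquad
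e^{2r_2(\Pi^*)}=\frac\nu\delta\Big(\alpha-\frac{\beta^2}{\nu-\alpha}\Big).
\]
We have the identity
\[
\Big(\gamma-\frac{\beta^2}{\nu-\gamma}\Big)\Big(\alpha-\frac{\beta^2}{\nu-\alpha}\Big)-\delta
=\frac{\beta^2\,[(\nu-\tau)^2-\delta]}{(\nu-\alpha)(\nu-\gamma)} .
\]
So \eqref{eq:balance} says that $|\nu-\tau|\ge\sqrt\delta$. Since $\tau-\sqrt\delta\le\sigma_2^{-2}<\nu$, this means $\nu\ge\tau+\sqrt\delta$, that is, $P\ge\tau+2\sqrt\delta=P_0$.

\head{Equivalence of (a) and (c)}
By Lemma~\ref{lem:outer}, the sum capacity is at most $c^*$. Under \eqref{eq:balance}, $\mL$ contains a pair with sum $c^*$. Conversely, let a pair in $\mC$ have sum $c^*$. It lies in $\mO_1\cap\mO_2$ and $\Pi^*$ is unique, so $R_i\le r_i(\Pi^*)$ for both $i$. This gives \eqref{eq:balance}.

\head{(a) implies (b)}
By Lemma~\ref{lem:outer}, it suffices to show that every $R\in\mO_1\cap\mO_2$ lies in $\mL$. This is clear if $R_i\le r_i(\Pi^*)$ for both $i$. By symmetry we may therefore assume
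\[
R_2=\half\log(1+G_{22}q),\qquad q^*\triangleq\Pi^*_{2|1}<q\le P .
\]
Let $\ell(q)$ be the smallest eigenvalue of $G^{-1}+qE_2$, and let $\uv=(\cos\theta,\sin\theta)^T$ be a corresponding eigenvector. Both entries of $\uv$ are nonzero. Put $\Pi_q=qE_2+(P-q)\uv\uv^T$.

The matrix $\Pi^*-q^*E_2=\nu I-(G^{-1}+q^*E_2)$ is positive semidefinite, of rank one, with trace $P-q^*>0$. Hence $\Pi_{q^*}=\Pi^*$, and at $q^*$ the gap between the eigenvalues of $G^{-1}+qE_2$ equals $P-q^*$. This gap is $\sqrt{(\alpha-\gamma-q)^2+4\beta^2}$, which is $1$-Lipschitz in $q$. It is therefore at least $P-q$ for $q\ge q^*$. Consequently, water-filling the power $P-q$ over $G^{-1}+qE_2$ uses only the direction $\uv$. That is, $\Pi_q$ maximizes $c$ among all $\Pi\succeq qE_2$ with $\tr\Pi\le P$.

Any $\Pi$ with $r_2(\Pi)\ge R_2$ satisfies $\Pi\succeq qE_2$. So $R\in\mO_2$ implies
\[
R_1+R_2\le c(\Pi_q)=R_2+\half\log\Big(1+\frac{P-q}{\ell(q)}\Big).
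\]
Furthermore, $r_2(\Pi_q)=R_2$ and $(\Pi_q)_{1|2}=q(P-q)\cos^2\theta/(q+(P-q)\sin^2\theta)$. The remaining constraint $R_1\le r_1(\Pi_q)$ thus holds if
\begin{equation}\label{eq:mono}
\frac{G_{11}\,\ell(q)\cos^2\theta}{1+(P/q-1)\sin^2\theta}\ge1 .
\end{equation}
At $q=q^*$, this is exactly \eqref{eq:balance}. The function $\ell$ is increasing and concave, with $\ell'(q)=\sin^2\theta$. Hence $\sin^2\theta$ is nonincreasing in $q$, and the left side of \eqref{eq:mono} is nondecreasing. This proves $R\in\mL$.

\smallskip
It remains to show that (b) fails when $P<P_0$. We find a boundary point of $\mL$ at which both outputs are correlated in time, and apply Lemma~\ref{lem:rot}.

\head{Choice of a boundary point}
Let $P<P_0$. The upper boundary of $\mL$ is a continuous concave arc from $(0,C_2)$ to $(C_1,0)$. Let $R$ be a point of the arc other than an endpoint, and let $\Pi$ be a matrix in \eqref{eq:L} whose constraints $R$ satisfies. Both rates are positive, so $\Pi\succ0$. We may assume $\Pi_{12}\ge0$, since replacing $\Pi_{12}$ by $|\Pi_{12}|$ preserves $r_1,r_2$ and does not decrease $c$. With $\Omega=\Pi^{-1}$,
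\[
r_i(\Pi)=\half\log(1+G_{ii}/\Omega_{ii}),\qquad c(\Pi)=\half\log\frac{\det(\Omega+G)}{\det\Omega}.
\]
As functions of $\Pi$, these have gradients that are positive multiples of $\Omega E_i\Omega$ and of $\Omega-\Omega(\Omega+G)^{-1}\Omega$. All three gradients are nonzero and positive semidefinite.

The pair $(R,\Pi)$ maximizes $w_1R_1+w_2R_2$ under the constraints in \eqref{eq:L}, for some nonzero $w\ge0$. This convex program satisfies Slater's condition. In its Karush--Kuhn--Tucker (KKT) conditions, a nontrivial nonnegative combination of the three gradients equals a multiple of $I$, which must be positive. Multiplying by $\Pi$ on both sides and normalizing gives
\begin{equation}\label{eq:kkt}
\Pi^2=\kappa\big(\Pi-(\Omega+G)^{-1}\big)+d_1E_1+d_2E_2,\qquad \kappa,d_1,d_2\ge0 .
\end{equation}
Here $\kappa>0$ implies $R_1+R_2=c(\Pi)$, and $d_i>0$ implies $R_i=r_i(\Pi)$.

Call a point \emph{$i$-extremal} if it maximizes some nonzero, nonnegatively weighted sum over $\mO_i$. The $i$-extremal points form a closed set. By the KKT conditions for $\mO_i$, the point $R$ is $i$-extremal exactly when such multipliers exist with $d_{3-i}=0$.

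The point $R$ cannot be both 1-extremal and 2-extremal. If it were, \eqref{eq:kkt} would hold with multipliers $(\kappa,d_1,0)$ and with multipliers $(\kappa',0,d_2')$. Since $\Pi^2$ has rank two, $\kappa,\kappa'>0$, and so
\[
(1/\kappa-1/\kappa')\,\Pi^2=(d_1/\kappa)E_1-(d_2'/\kappa')E_2 .
\]
The left side is definite or zero, and the right side is not definite. Hence $d_1=d_2'=0$. Then $\Pi=\Pi^*$ and $R_1+R_2=c^*$, which gives \eqref{eq:balance} and contradicts $P<P_0$.

The endpoint $(C_1,0)$ is not 2-extremal, because $\mO_2$ contains $(c^*,0)$ and $(0,C_2)$. Likewise $(0,C_2)$ is not 1-extremal. If every point of the open arc were extremal, then by connectedness all would be of the same type. By closedness, so would both endpoints, which is impossible.

We can therefore fix $R$ on the open arc which is of neither type. Then $d_1,d_2>0$. Also $\kappa>0$, since otherwise $\Pi$ would be diagonal and $c(\Pi)<r_1(\Pi)+r_2(\Pi)=R_1+R_2$. All three rate constraints are thus equalities.

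Put $a_1=e^{R_1}$, $a_2=-e^{R_2}$ and $A=\diag(a_1,a_2)$. The three equalities give $\Omega_{ii}+G_{ii}=a_i^2\Omega_{ii}$ and $(\Omega_{12}+G_{12})^2=a_1^2a_2^2\Omega_{12}^2$. Because $\Omega_{12}\le0<G_{12}$ and $|a_1a_2|>1$, it follows that
\begin{equation}\label{eq:stein}
A\Omega A=\Omega+G,\qquad \Omega_{12}\ne0 .
\end{equation}

\head{Improving on this point}
Consider the following inner code, which is of the type used in \cite{Elia,AMM}:
\[
\sv_1=(\Theta_1,\Theta_2)^T,\qquad \boldsymbol\eta_k=A^{-1}\Pi\sv_k,\qquad
\Xv_k=H^T\boldsymbol\eta_k,\qquad \sv_{k+1}=A\sv_k-\Yv_k .
\]
By \eqref{eq:stein}, $\boldsymbol\eta_{k+1}=A^{-1}(\boldsymbol\eta_k-\Pi\Zv_k)$. So $\Cov(\boldsymbol\eta_k)$ converges to the unique solution $W$ of $AWA-W=\Pi^2$. In particular, $s_{i,m+1}=a_i^m\Theta_i-\sum_{k\le m}a_i^{m-k}Y_{i,k}$ has bounded variance, and hence $I(\Theta_i;Y_i^m)\ge mR_i-O(1)$. Moreover,
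\[
\E\|\Xv_k\|^2\to\tr(WG),\qquad \E\Yv_{k+1}\Yv_k^T\to GA^{-1}\Lambda,\qquad \Lambda\triangleq WG-\Pi .
\]

By \eqref{eq:kkt} and \eqref{eq:stein}, $W=\kappa A^{-1}\Pi A^{-1}+D$, where $D=\diag(d_i/(a_i^2-1))\succ0$. Thus $WA\Omega=\kappa A^{-1}+DA\Omega$. Substituting $G=A\Omega A-\Omega$ and $\Pi=(AWA-W)\Omega$ into $\Lambda$ yields
\[
\Lambda=(WA\Omega)A-A(WA\Omega),\qquad\text{so}\qquad \Lambda_{ij}=(a_j-a_i)\,a_iD_{ii}\,\Omega_{ij}.
\]
The diagonal of $\Lambda$ vanishes, so the limiting power is $\tr\Pi\le P$. The off-diagonal entries do not vanish, so
\[
\lambda_1=G_{12}\Lambda_{21}/a_2\ne0,\qquad \lambda_2=G_{12}\Lambda_{12}/a_1\ne0 .
\]
By Lemma~\ref{lem:rot} and Remark~\ref{rem:lambda}, the pair $R$ is achievable together with a common rate $R_0>0$. Dividing the common message between the two users gives $(R_1+R_0/2,\,R_2+R_0/2)\in\mC\setminus\mL$.
\end{proof}

\section{The Capacity Region with Degraded Message Sets}\label{sec:dms}

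When Rx$_1$ decodes both messages, the rotation scheme meets the outer bound at every power. We design the inner code to have two properties. Rx$_1$ sees an SK recursion driven only by its own outputs. Rx$_2$, using all its own past outputs, predicts its next output as well as it could with the past outputs of both receivers.

\begin{theorem}\label{thm:dms}
Let $K=2$, and let $H$ and $P$ be arbitrary. The capacity region with degraded message sets consists of all $(R_0,R_1)\ge0$ satisfying
\begin{align}
R_0&\le\half\log\frac{1+\Gamma_{22}}{1+b_2^2},\label{eq:dms1}\\
R_0+R_1&\le\half\log\min\Big\{1+\Gamma_{11},\ (1+\Gamma_{22})\Big(1+\frac{b_1^2}{1+b_2^2}\Big)\Big\}\label{eq:dms2}
\end{align}
for some $\Gamma=HSH^T$ with $S\succeq0$, $\tr S\le P$, and some $\bv=(b_1,b_2)^T$ with $\bv\bv^T\preceq\Gamma$.
\end{theorem}

\begin{proof}
\head{Converse}
Apply Lemma~\ref{lem:outer} with $M_0$ in place of $M_2$. Let $B=HQH^T$ and $\uv=(1,-B_{12}/(1+B_{22}))^T$. Put $\bv=B\uv/\sqrt{\uv^TB\uv}$, or $\bv=0$ if $B\uv=0$. Then $\bv\bv^T\preceq B\preceq\Gamma$, so $b_2^2\le B_{22}$, which gives \eqref{eq:dms1}.

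Also $(I+\bv\bv^T)\uv=(I+B)\uv$, and the second entry of this vector is zero. Its first entry is therefore the Schur complement of both matrices:
\[
1+\frac{b_1^2}{1+b_2^2}=\frac{\det(I+B)}{1+B_{22}} .
\]
This gives \eqref{eq:dms2}.

\head{Choice of parameters}
If $\Gamma_{22}\ge\Gamma_{11}$, both receivers can decode a Gaussian codeword of covariance $S$ at any rate below $\half\log(1+\Gamma_{11})$, which suffices. So let $\Gamma_{22}<\Gamma_{11}$. We may assume
\begin{equation}\label{eq:wlog}
b_2^2\,\Gamma_{11}\le b_1^2\,\Gamma_{22},\qquad
(1+\Gamma_{22})\Big(1+\frac{b_1^2}{1+b_2^2}\Big)\le1+\Gamma_{11}.
\end{equation}
Indeed, if the first inequality fails, replace $\bv$ by $b_1(1,\Gamma_{12}/\Gamma_{11})^T$. This preserves $\bv\bv^T\preceq\Gamma$, decreases $b_2^2$, and makes the inequality hold. If the second then fails, shrink $\bv$ until it holds with equality. Neither change decreases the right sides of \eqref{eq:dms1}--\eqref{eq:dms2}. If now $b_1=0$, then $\bv=0$ and a common codeword again suffices. Assume $b_1\ne0$.

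Set $v=1+b_2^2$, $a=\sqrt{v+b_1^2}$, $p=\Gamma_{11}-b_1^2$ and $q=\Gamma_{22}-b_2^2$. Part of $M_1$ can always be sent within the common message, so it is enough to achieve
\begin{equation}\label{eq:corner}
R_0=\half\log\frac{1+\Gamma_{22}}v,\qquad R_1=\log a .
\end{equation}
The inequalities \eqref{eq:wlog} read $b_2^2p\le b_1^2q$ and $b_2^2+a^2q/v\le p$. Multiplying the second by $b_1^2v$ and using the first, we get
\begin{equation}\label{eq:power}
b_1^2b_2^2v\le p\,(b_1^2v-a^2b_2^2)=p\,(a^2-v^2).
\end{equation}
Let $\xv=(1,x_2)^T$ be the first column of $\Gamma-\bv\bv^T$ divided by $p$, with $\xv=(1,0)^T$ if $p=0$. Then $\bv\bv^T+p\,\xv\xv^T\preceq\Gamma$.

\head{Encoding}
Start from $\epsilon_1=\Theta_1$ and $g_1=0$. Let $\Nv_k=\bv\epsilon_k+\Zv_k$, and define
\[
\Xv_k=H^+(\bv\epsilon_k+\xv g_k),\qquad
\epsilon_{k+1}=a\epsilon_k-\frac{\bv^T\Nv_k}a,\qquad
g_{k+1}=\frac{v g_k+b_1b_2N_{2,k}}a .
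\]
Since $\epsilon_{k+1}=(\epsilon_k-\bv^T\Zv_k)/a$, induction shows that $\epsilon_k\sim\mN(0,1)$ is independent of $\Nv^{k-1}$, and hence of $g_k$. The vectors $\Nv_k$ are therefore i.i.d.\ $\mN(0,I+\bv\bv^T)$.

By \eqref{eq:power}, $\E g_k^2\le p$ implies $\E g_{k+1}^2\le(v^2p+b_1^2b_2^2v)/a^2\le p$. So $\Cov(\bv\epsilon_k+\xv g_k)\preceq\Gamma$ for all $k$. In particular, $\bv\epsilon_k+\xv g_k$ lies in the range of $H$, and $\Yv_k=\Nv_k+\xv g_k$. We apply Lemma~\ref{lem:rot} with $S_k=H^+\Gamma(H^+)^T$. This choice has $HS_kH^T=\Gamma$, and $\tr S_k\le P$ because $H^+H$ is an orthogonal projection.

\head{Rates}
At Rx$_2$ we have $Y_{2,k}=N_{2,k}+x_2g_k$, where $g_k$ is a function of $N_2^{k-1}$. Thus $h(Y_2^m)=\frac m2\log2\pi ev$, and $\Delta_2/m$ equals the value of $R_0$ in \eqref{eq:corner}.

At Rx$_1$ we have $Y_{1,k}=f_k+Z_{1,k}$, where $f_k=b_1\epsilon_k+g_k$. In the update of $f_k$ the terms in $N_{2,k}$ cancel, leaving
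\[
f_{k+1}=af_k-(b_1^2/a)\,Y_{1,k}.
\]
Hence $Y_1^m$ is related by a triangular map with unit diagonal to $(a^{k-1}b_1\Theta_1+Z_{1,k})_{k\le m}$. It follows that
\[
I(\Theta_1;Y_1^m)=h(Y_1^m)-\tfrac m2\log2\pi e=m\log a+O(1).
\]
So $\Delta_1/m\to\half\log(1+\Gamma_{11})-\log a$, which is at least $\Delta_2/m$ by \eqref{eq:wlog}. Letting $m\to\infty$ in Lemma~\ref{lem:rot} gives \eqref{eq:corner}.
\end{proof}

\section{The Sum Capacity with $K$ Users}\label{sec:K}

We now show that exact attainment of the full-cooperation bound is not special to two users.

\begin{theorem}\label{thm:K}
Let $K$ be arbitrary, and let $\hv_1,\dots,\hv_K$ be linearly independent. There is a finite $P_1(H)$ such that, for all $P\ge P_1(H)$, the private-message sum capacity of the GBCF equals the full-cooperation capacity
\[
\half\log\det(\nu G),\qquad \nu=\frac{P+\tr G^{-1}}K .
\]
\end{theorem}

\begin{proof}
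When $\nu G\succeq I$, the stated value is the water-filling capacity of the point-to-point channel $H$. Feedback does not increase this capacity, so it is an upper bound.

For achievability, the transmitter can produce any noiseless received vector $\xv\in\mathbb R^K$ with energy $\xv^TG^{-1}\xv$. We superimpose layers which raise the output covariance from $I$ to $\nu G$. The corresponding power is $\tr(G^{-1}(\nu G-I))=P$.

\head{One layer}
Let $\Sigma\succ0$ be a $K\times K$ matrix. Choose a set $\mJ$ of users and real numbers $a_i$, $i\in\mJ$, with $|a_i|>1$. Let $A=\diag(a_i)$, and let $F$ be the matrix that selects the coordinates in $\mJ$. Put $\Sigma_\mJ=F\Sigma F^T$ and
\[
\Omega=\sum_{j\ge1}A^{-j}\Sigma_\mJ A^{-j}=\Big[\frac{\Sigma_{ij}}{a_ia_j-1}\Big]_{i,j\in\mJ}\succ0 .
\]
A \emph{step} replaces $\Sigma$ by the matrix $\Sigma'$ defined by
\begin{equation}\label{eq:step}
(\Sigma')^{-1}=\Sigma^{-1}+F^T\Omega^{-1}F .
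\end{equation}
Let $C=\Sigma F^TA^{-1}\Omega^{-1}$. From $A\Omega A=\Omega+\Sigma_\mJ$ and the matrix inversion and determinant lemmas,
\begin{equation}\label{eq:layer}
\Sigma=\Sigma'+C\Omega C^T,\qquad
\sum_{i\in\mJ}\log|a_i|=\half\log\frac{\det\Sigma}{\det\Sigma'} .
\end{equation}
The layer associated with this step maps an input sequence $\yv'_k$ to an output sequence $\yv_k$ by
\begin{equation}\label{eq:rec}
\yv_k=C\sv_k+\yv'_k,\qquad \sv_{k+1}=A\sv_k-F\yv_k .
\end{equation}
Suppose that the $\yv'_k$ are i.i.d.\ $\mN(0,\Sigma')$ and that $\sv_1\sim\mN(0,\Omega)$ is independent of them. Inductively, $\Cov(\yv_k)=\Sigma$, $\E\sv_{k+1}\yv_k^T=A\Omega C^T-F\Sigma=0$, and $\Cov(\sv_{k+1})=\Omega$. So the $\yv_k$ are i.i.d.\ $\mN(0,\Sigma)$. The resulting identity $\Omega=(A-FC)\Omega(A-FC)^T+F\Sigma'F^T$ shows that the state matrix $A-FC$ has spectral radius below one.

\head{A chain of steps from $\nu G$ to $I$}
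A step with $\mJ=\{i\}$ can add any positive number to the $i$th diagonal entry of $\Sigma^{-1}$.

Next let $\mJ=\{i,j\}$, with $\Sigma_{ij}\ne0$, and let $a>1$. The choices $(a_i,a_j)=(a,a)$ and $(a,-a)$ change $(\Sigma^{-1})_{ij}$ by
\[
-\frac{(a^2-1)\Sigma_{ij}}{\det\Sigma_\mJ}
\qquad\text{and}\qquad
\frac{\Sigma_{ij}}{a^2+1}\Big(\frac{\Sigma_{ii}\Sigma_{jj}}{(a^2-1)^2}-\frac{\Sigma_{ij}^2}{(a^2+1)^2}\Big)^{-1},
\]
respectively. These have opposite signs. Each tends to zero as $a\downarrow1$ and is unbounded as $a\to\infty$. So one step can cancel a nonzero entry $(\Sigma^{-1})_{ij}$. By \eqref{eq:step}, the off-diagonal entries for all other pairs are unchanged.

The requirement $\Sigma_{ij}\ne0$ can be met by first adding $xI$ to $\Sigma^{-1}$ with $x$ large. Indeed, the $(i,j)$ entry of $(xI+\Sigma^{-1})^{-1}$ is $-(\Sigma^{-1})_{ij}/x^2+O(x^{-3})$.

Thus finitely many steps lead from $G$ to a diagonal matrix $D\succ0$. Steps commute with scaling, so the same steps lead from $\nu G$ to $\nu D$. Choose $P_1(H)$ so that $\nu D\succ I$ for $P\ge P_1(H)$. Then $K$ more single-user steps lead to $I$. We obtain a chain $\nu G=\Sigma_L\succeq\dots\succeq\Sigma_0=I$, in which layer $l$ has input covariance $\Sigma_{l-1}$ and output covariance $\Sigma_l$.

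\head{Encoding}
Let $n=m^L$. Label time by $t=(t_1,\dots,t_L)\in\{1,\dots,m\}^L$, with $t_1$ changing fastest and $t_L$ slowest. An \emph{$l$-line} is a set of $m$ times which differ only in $t_l$. An \emph{$l$-block} is a set of $m^l$ consecutive times with $t_{l+1},\dots,t_L$ fixed.

On each $l$-line, run a separate copy of the recursion \eqref{eq:rec} for layer $l$, with state $\sv^{(l)}_t$, input $\yv^{(l-1)}_t$ and output $\yv^{(l)}_t$. Here $\yv^{(0)}_t=\Zv_t$. The transmitter produces the received vector $\sum_lC_l\sv^{(l)}_t$, so $\Yv_t=\yv^{(L)}_t$.

Fix an $l$-line, index its times by $k=1,\dots,m$, and fix a user $i$ of layer $l$. The higher layers cause the interference
\[
\iota=\sum_{k=1}^ma_i^{-k}\sum_{j>l}\big(C_j\sv^{(j)}_k\big)_i .
\]
Fix $\varepsilon\in(0,1)$. A part of $M_i$ selects one of $\lfloor|a_i|^{m(1-\varepsilon)}\rfloor$ equally spaced points $\vartheta$ on the circle $\mathbb R/\mathbb Z$. Choose the initial state $s^{(l)}_{i,1}\in[0,1)$ so that $s^{(l)}_{i,1}+\iota\equiv\vartheta\pmod 1$. Absorbing known interference into the message point follows \cite{MW}.

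This encoder is causal. We show, by downward induction on $l$, that all states of layer $l$ in an $(l-1)$-block are known when that block begins. If $t_l>1$, they are computed from the preceding $(l-1)$-block. If $t_l=1$, they depend on the messages and on the states of higher layers in the $l$-block that begins at the same time. Those states are known by the induction hypothesis; for $l=L$ there are none.

\head{Power and decoding}
Compare this system with an ideal one that has the same noise, but independent $\mN(0,\Omega_l)$ initial states on all lines. By induction on $l$, the ideal outputs $\yv^{(l)}_t$ are i.i.d.\ $\mN(0,\Sigma_l)$. The ideal states at time $t$ are independent of $\Zv_t$. So the ideal received signal has covariance $\nu G-I$, and the ideal power is $P$.

The difference between the two systems obeys the same stable linear recursions, with zero noise. It is driven by $Lm^{L-1}$ initial states with bounded second moments. By induction on $l$, its states and outputs have total expected energy $O(m^{L-1})=o(n)$. Hence the actual power tends to $P$ as $m\to\infty$, and every final state has second moment $O(m^{L-1})$.

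On the line fixed above, Rx$_i$ computes, by \eqref{eq:rec},
\[
\sum_{k=1}^ma_i^{-k}Y_{i,k}=s^{(l)}_{i,1}+\iota-a_i^{-m}s^{(l)}_{i,m+1}
\equiv\vartheta-a_i^{-m}s^{(l)}_{i,m+1}\pmod1 .
\]
By Chebyshev's inequality, it recovers $\vartheta$ except with probability $O(m^{L-1}|a_i|^{-2\varepsilon m})$. There are only polynomially many lines, so the total probability of error vanishes. By \eqref{eq:layer}, the sum rate tends to
\[
(1-\varepsilon)\sum_{l=1}^L\half\log\frac{\det\Sigma_l}{\det\Sigma_{l-1}}=\frac{1-\varepsilon}2\log\det(\nu G).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:K} also covers multi-antenna receivers when the stacked channel matrix has full row rank, since each antenna can be served as a separate user.
\end{remark}

\section{Numerical Examples and a Discussion}\label{sec:ex}

\subsection{Above the Threshold}

Let $\|\hv_1\|=\|\hv_2\|=1$ and $\hv_1^T\hv_2=0.9$, so that $P_0\approx15.1$. At $P=16$ the capacity region is \eqref{eq:L}, and the sum capacity is $2.531$ bits. Without feedback it is $2.433$ bits.

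In general, the sum capacity without feedback is the maximum of $\half\log\det(I+G\Pi)$ over \emph{diagonal} $\Pi\succeq0$ with $\tr\Pi\le P$ \cite{VJG}. In the range of Theorem~\ref{thm:K}, the unique maximizer over all $\Pi$ is $\nu I-G^{-1}$. So unless $G$ is diagonal, there is a positive gap to full cooperation without feedback. The gap is small at high power, and feedback closes it exactly.

\subsection{Below the Threshold}

Take the scalar example of \cite{MKD}, in which $H=(1,1)^T$, $P=2$ and $P_0=\infty$. The rates per user reported there are $0.458$ bits for the OL scheme, $0.461$ bits for estimators with memory, and $0.464$ bits for the scheme of \cite{AMM}. The last is the largest symmetric rate in $\mL$. At this point the inner code of Section~\ref{sec:private} has $\pi_i=3$ and $\lambda_i^2\approx0.249$. Equation \eqref{eq:free} then adds $0.020$ bits, giving $0.474$ bits per user. No amount of estimator memory in a linear-feedback scheme can reach this rate. We do not claim that it is optimal.

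\subsection{A Common Message at No Cost}

Suppose that $0<|G_{12}|<G_{11}$ and that Rx$_1$ operates at its single-user capacity, $R_0+R_1=\half\log(1+G_{11}P)$. This forces beamforming along $\hv_1$. Without feedback, the known capacity region \cite{GN} then forces $R_0=0$. With feedback, equating the two terms in \eqref{eq:dms2} shows that the largest common rate is
\[
R_0=\half\log\big(1+G_{12}^4P/G_{11}^3\big).
\]

The schemes of Sections~\ref{sec:rot} and~\ref{sec:K} need long blocks. Our results therefore concern rates, and do not address the short-blocklength probability of error studied in \cite{MKD}.

\end{document}
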